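\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\fs}{\widehat{\partial}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{\bf Singular Sets of Nonsmooth Robustly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} In the interior of its domain, a lower semicontinuous robustly quasiconvex function on a Banach space of dimension at least two is shown to be locally Lipschitz and Fr\'echet subdifferentiable outside a relatively closed, nowhere dense set. In $\R^n$, $n\ge2$, this set has Hausdorff dimension at most $n-\frac12$, and an explicit continuous example attains the bound.
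\end{quote}

\section{Introduction}

Functions that stay quasiconvex under all small linear perturbations were introduced by Phu and An \cite{PA} and studied further by Barron, Goebel and Jensen \cite{BGJ1,BGJ2}. Bui, Khanh and Tran \cite{BKT} characterized them in Asplund spaces by two criteria on Fr\'echet subgradients, one modelled on the subgradient inequality and the other on monotonicity. Much of their effort goes into avoiding continuity, on which an argument in \cite{BGJ2} had tacitly relied. Their criteria are equivalences, so there is no constant in them to improve. The convex models, however, come with more information: in the interior of the domain, a lower semicontinuous convex function is locally Lipschitz and has a subgradient at every point. We ask how far the criteria of \cite{BKT} can be strengthened by these two conclusions.

\medskip
The closest results known to us concern all quasiconvex functions. On $\R^n$, real-valued ones are differentiable almost everywhere (Crouzeix \cite{Cr}) and, when lower semicontinuous, are continuous outside a $\sigma$-porous set (Borwein and Wang \cite{BW}). Rabier \cite{Ra} extended Crouzeix's theorem to densely continuous functions on separable Banach spaces. In these results the exceptional set can be dense, and on the real line it can be dense even for robustly quasiconvex functions.

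\medskip
We show that, in dimension at least two, both conclusions hold for lower semicontinuous robustly quasiconvex functions outside a relatively closed subset of the interior of the domain, and we find how large this singular set can be. Section 2 collects the definitions and the results that we quote. Section 3 contains three theorems. The first holds in every Banach space of dimension at least two. It says that, within any finite-dimensional affine subspace of dimension at least two, the distance to the singular set raised to the power $-\frac12$ is locally integrable in the interior of the domain (Theorem~\ref{upper}). The second is a construction in Hilbert spaces. For the union of the concentric spheres with radii in a compact subset of $]0,\infty[$, it shows that this integrability is the only obstruction (Theorem~\ref{example}). The third concludes that in $\R^n$, $n\ge 2$, the set of interior points without a subgradient can have Hausdorff dimension $n-\frac12$ and no more. It also determines the critical power of the logarithm in the gauge (Theorem~\ref{dimension}).

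\section{Preliminaries}

Throughout, $X$ is a real Banach space with dual $X^*$, $\B_r(x)$ is an open ball, and $\Rb:=\,]-\infty,\infty]$. For $\varphi:X\to\Rb$ and $v^*\in X^*$ we put $\dom\varphi:=\{x:\varphi(x)<\infty\}$, $\varphi_{v^*}:=\varphi+\langle v^*,\cdot\rangle$ and $\osc_B\varphi:=\sup_B\varphi-\inf_B\varphi$. We abbreviate ``lower semicontinuous'' to l.s.c. The Fr\'echet subdifferential at $x\in\dom\varphi$ is
$$
\fs\varphi(x):=\Big\{x^*\in X^*:\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge0\Big\}.
$$
The Lebesgue measure of $A\subset\R^k$ is $|A|$, and $|\cdot|_1$, $|\cdot|_\infty$ are the usual coordinate norms. We use the conventions $\inf\emptyset=\infty$, $0^{-1/2}=\infty$ and $\infty^{-1/2}=0$.

\begin{Definition}
A function $\varphi:X\to\Rb$ is \textbf{quasiconvex} if its lower level sets are convex. Given $\alpha>0$, it is \textbf{$\alpha$-robustly quasiconvex} if $\varphi_{v^*}$ is quasiconvex whenever $\|v^*\|\le\alpha$.
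\end{Definition}

If $\varphi$ is $\alpha$-robustly quasiconvex, then so are the functions $z\mapsto\varphi(x+tz)/t$, $t>0$, and, by the Hahn--Banach theorem, the restrictions of $\varphi$ to closed subspaces. A real-valued pointwise upper limit of $\alpha$-robustly quasiconvex functions is again $\alpha$-robustly quasiconvex. The criteria that motivate our question read as follows.

\begin{Theorem}[{\cite[Theorems 3.1 and 3.2]{BKT}}]\label{criteria}
For a proper l.s.c.\ function $\varphi$ on an Asplund space and $\alpha>0$, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\varphi$ is $\alpha$-robustly quasiconvex;
\item[{\rm(b)}] $\langle x^*,y-x\rangle\le-\min\{\alpha\|y-x\|,\varphi(x)-\varphi(y)\}$ whenever $x^*\in\fs\varphi(x)$ and $\varphi(y)\le\varphi(x)$;
\item[{\rm(c)}] for all $x^*\in\fs\varphi(x)$ and $y^*\in\fs\varphi(y)$,
\begin{equation}\label{mono}
\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}>-\alpha\|y-x\|\ \Longrightarrow\ \langle x^*-y^*,x-y\rangle\ge0.
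\end{equation}
\end{itemize}
\end{Theorem}

\begin{Definition}
Let $\Omega$ be the interior of $\dom\varphi$. The \textbf{singular set} $\Sigma=\Sigma(\varphi)$ consists of the points of $\Omega$ that have no neighborhood in $X$ on which $\varphi$ is Lipschitz.
\end{Definition}

The set $\Sigma$ is closed in $\Omega$, and $\Sigma(\varphi_{v^*})=\Sigma(\varphi)$. To estimate it we need Crouzeix's theorem.

\begin{Theorem}[\cite{Cr}; see also \cite{Ra}]\label{crouzeix}
Every quasiconvex function $f:\R^k\to\R$ is Fr\'echet differentiable almost everywhere.
\end{Theorem}

We also use the change of variables formula in this form \cite[263D]{Fr}: if a map $\Phi$ with values in $\R^k$ is injective on a measurable set $A\subset\R^k$ and differentiable at each point of $A$, then $\Phi(A)$ is measurable and $|\Phi(A)|=\int_A|\det\Phi'|$. The next two facts are standard, and their proofs are included for completeness.

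\begin{Lemma}\label{segment}
Let $\varphi$ be $\alpha$-robustly quasiconvex. If $a,b\in\R$ satisfy $\varphi(x)\le a$, $\varphi(y)\le b$ and $|a-b|\le\alpha\|x-y\|$, then
$$
\varphi((1-\lambda)x+\lambda y)\le(1-\lambda)a+\lambda b\qquad\forall\lambda\in[0,1].
$$
\end{Lemma}
\begin{proof}
Choose $v^*$ with $\|v^*\|\le\alpha$ and $\langle v^*,y-x\rangle=a-b$. The quasiconvex function $\varphi+\langle v^*,\cdot-x\rangle$ is at most $a$ at $x$ and at $y$, hence on $[x,y]$.
\end{proof}

\begin{Lemma}\label{bounded}
An l.s.c.\ quasiconvex function $\varphi:X\to\Rb$ is locally bounded on $\Omega$.
\end{Lemma}
\begin{proof}
Let $x\in\Omega$. Lower semicontinuity gives a lower bound near $x$. By Baire's theorem, $\varphi$ is bounded above by some $M\in\R$ on a ball $\B_\varepsilon(y)$. Write $x=\lambda y+(1-\lambda)x'$ with $x'\in\Omega$ and $\lambda\in\,]0,1[$. Then $\varphi\le\max\{M,\varphi(x')\}$ on $\B_{\lambda\varepsilon}(x)$.
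\end{proof}

\section{Singular Sets of Robustly Quasiconvex Functions}

We begin with four lemmas. The first two show that a point is not singular if the function grows slowly from it in two opposite directions.

\begin{Lemma}\label{balls}
Let $\varphi:X\to\Rb$ be $\alpha$-robustly quasiconvex, $x\in\dom\varphi$, $w\in X$, $h:=\|w\|$ and $0<\rho\le h/8$. If
$$
\varphi\le\varphi(x)+\alpha h/2\quad\text{on }\ \B_\rho(x+w)\cup\B_\rho(x-w),
$$
then $\varphi$ is finite and Lipschitz with constant $2\alpha h/\rho$ on $\B_{\rho/32}(x)$.
\end{Lemma}
\begin{proof}
Assume that $x=0$ and $\varphi(0)=0$, and put $f:=\max\{\varphi,-\alpha h/4\}$. Let $z\in\dom f$ with $\|z\|\le h/8$, and let $y$ belong to one of the two balls. Then $\|y-z\|\ge3h/4$ and $\varphi(y)\le f(z)+3\alpha h/4$. Lemma~\ref{segment}, with $a=f(z)$ and $b=a+3\alpha h/4$, gives
\begin{equation}\label{step}
f((1-\lambda)z+\lambda y)\le f(z)+\tfrac34\alpha h\lambda\qquad\forall\lambda\in[0,1].
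\end{equation}
Now take distinct $z,z'\in\B_{\rho/32}(0)$ with $z\in\dom f$, and set
$$
\mu:=\frac{\|z'-z\|}{\rho}<\frac1{16},\quad
\lambda:=\frac{\mu}{1-\mu}<\frac1{15},\quad
\xi:=z+\frac{z'-z}{2\mu},\quad
z_1:=(1-\lambda)z+\lambda(\xi+w).
$$
We have $\|\xi\|<\rho$, $\|z_1\|\le\frac h{256}+\frac1{15}\cdot\frac{9h}8<\frac h8$ and $z'=(1-\mu)z_1+\mu(\xi-w)$. Two applications of \eqref{step} yield
$$
f(z')\le f(z)+\tfrac34\alpha h(\lambda+\mu)\le f(z)+\frac{2\alpha h}{\rho}\|z'-z\|.
$$
The choice $z=0$ shows that $f$ is finite on $\B_{\rho/32}(0)$, so $f$ has the stated Lipschitz constant there. In particular $|f|\le\alpha h/16$ on this ball, and hence $f=\varphi$ on it.
\end{proof}

\begin{Lemma}\label{points}
Let $\varphi:X\to\Rb$ be l.s.c.\ and $\alpha$-robustly quasiconvex, and let $x\in\Omega$. If
$$
t:=\max\{\varphi(x+w),\varphi(x-w)\}<\varphi(x)+\alpha\|w\|/2
$$
for some $w\ne0$, then $x\notin\Sigma$.
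\end{Lemma}
\begin{proof}
Since $\dom\varphi$ is convex, the open segment $I:=\,]x-w,x+w[$ lies in $\Omega$. By Lemma~\ref{bounded}, the function
$$
N(z):=\max\Big\{t,\ \inf_{\varepsilon>0}\ \sup_{\B_\varepsilon(z)}\varphi\Big\}
$$
is finite on $I$. Given $z,z'\in I$, a homothety with ratio in $]0,1]$, centered at one endpoint of $I$, sends $z$ to $z'$. Quasiconvexity therefore gives $N(z')\le N(z)$. Thus $N$ has a constant value $N_0$ on $I$.

Suppose that $N_0>t$, and fix $0<\gamma<\min\{N_0-t,\alpha\|w\|\}$. For all $z$ near $x$ we have $\varphi(z)\le N_0+\gamma/4$ and $\alpha\|z-(x+w)\|\ge\gamma$. Also $\varphi(x+w)\le N_0-3\gamma/4$. By Lemma~\ref{segment}, $\varphi\le N_0-\gamma/4$ at the midpoints $(z+x+w)/2$, and these fill a neighborhood of $x+w/2$. Hence $N(x+w/2)<N_0$, a contradiction.

So $N_0=t$. Choose $\lambda\in\,]0,1[$ with $t<\varphi(x)+\alpha\lambda\|w\|/2$. Then Lemma~\ref{balls} applies with $\lambda w$ in place of $w$ and a sufficiently small $\rho$.
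\end{proof}

The third lemma is the classical weak-type estimate for a monotone derivative. We use it much as Sch\"utt and Werner \cite{SW} use their estimate for the radius of a ball rolling inside a convex body. Given a convex $f:\R\to\Rb$ and $r\in\,]0,1]$, call $y\in\R$ \emph{$r$-bad} for $f$ if $f$ is finite near $y$ and differentiable at $y$, $|f'(y)|\le2$, and
\begin{equation}\label{bad}
f(y+\tau)>f(y)+f'(y)\tau+\tau^2/r\quad\text{for some }\tau\in\,]-r,r[.
\end{equation}

\begin{Lemma}\label{weak}
The set of $r$-bad points of a convex function $f:\R\to\Rb$ has outer measure at most $30r$.
\end{Lemma}
\begin{proof}
We may assume that $\dom f$ has nonempty interior $]a,b[$. On this interval let $m$ be the right derivative of $f$ truncated to $[-3,3]$. Put $m=-3$ on $]-\infty,a]$ and $m=3$ on $[b,\infty[$, so that $m$ is nondecreasing on $\R$.

For a bad point $y$, take $\tau$ as in \eqref{bad}, and let $I_y$ be the closed interval with endpoints $y$ and $y+\tau$. The increment of $m$ over $I_y$ is at least $|\tau|/r$. Indeed, if $y+\tau\in\,]a,b[$, this follows from \eqref{bad}, convexity and $|f'(y)|+|\tau|/r<3$. Otherwise the increment is at least $1$. Hence any disjoint family of these intervals has total length at most $6r$, and Vitali's covering lemma, with enlargement factor $5$, gives the claim.
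\end{proof}

The last lemma produces subgradients. Its proof turns convexity along a restricted set of directions into a linear minorant of a homogeneous function, an idea familiar from the work of Kirchheim and Kristensen \cite{KK} on rank-one convexity.

\begin{Lemma}\label{subgrad}
Let $\dim X\ge2$. If an $\alpha$-robustly quasiconvex function $\varphi:X\to\Rb$ is finite and Lipschitz near $x$, then $\fs\varphi(x)\ne\emptyset$.
\end{Lemma}
\begin{proof}
Assume that $x=0$ and $\varphi(0)=0$, and let $L>0$ be a Lipschitz constant near $0$. The function $D(z):=\limsup_{t\downarrow0}\varphi(tz)/t$ is $L$-Lipschitz, positively homogeneous and $\alpha$-robustly quasiconvex. By Lemma~\ref{segment} on $[0,z]$, we have $D(z)\le\max\{\varphi(z),-\alpha\|z\|\}$ whenever $\varphi(z)\le\alpha\|z\|$. Consequently $\varphi(z)<0$ implies $D(z)<0$, and
\begin{equation}\label{dini}
|D(z)|<\alpha\|z\|\ \Longrightarrow\ D(z)\le\varphi(z).
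\end{equation}

If $\varphi\ge0$, then $0\in\fs\varphi(0)$. Otherwise $D(e)<0$ for some unit vector $e$, and $D(-e)\ge0$ by quasiconvexity. The unit sphere is connected, so $D(w)=0$ for some unit vector $w$. Put $M:=1+2L/\alpha$. For $z\ne0$ and $s\ge M\|z\|$,
\begin{equation}\label{far}
\alpha\|z\pm sw\|\ge2L\|z\|,\qquad|D(z+sw)|\le L\|z\|.
\end{equation}
Lemma~\ref{segment}, applied to $D$ at the midpoint of $[z,sw]$, then gives $D(z+sw)\le D(z)$. Hence
$$
q(z):=\limsup_{s\to\infty}D(z+sw)
$$
satisfies $q\le D$ and $|q|\le L\|\cdot\|$. The function $q$ is positively homogeneous, $\alpha$-robustly quasiconvex and invariant under translations by multiples of $w$. Applying Lemma~\ref{segment} to $q$ on $[z,z'+sw]$ with $s$ large, we see that $q$ is convex. By the Hahn--Banach theorem there is $x^*\in X^*$ with $x^*\le q$.

By \eqref{dini} and $D(w)=0$, we have $0\le\varphi(sw)=o(s)$ as $s\downarrow0$. For small $z\ne0$ and $s:=M\|z\|$ it follows that $|\varphi(z)-\varphi(sw)|\le2L\|z\|$. Now \eqref{dini}, \eqref{far} and Lemma~\ref{segment} give
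$$
\langle x^*,z\rangle\le q(z)=q(z+sw)\le2D\Big(\frac{z+sw}2\Big)\le2\varphi\Big(\frac{z+sw}2\Big)\le\varphi(z)+\varphi(sw)=\varphi(z)+o(\|z\|).
$$
Thus $x^*\in\fs\varphi(0)$.
\end{proof}

We can now bound the singular set.

\begin{Theorem}\label{upper}
Let $\varphi:X\to\Rb$ be a proper, l.s.c., $\alpha$-robustly quasiconvex function on a Banach space with $\dim X\ge2$.
\begin{itemize}
\item[{\rm(a)}] Let $P\subset X$ be an affine subspace of finite dimension $k\ge2$, and put $d(x):=\dist(x,\Sigma\cap P)$. For every closed ball $B$ of $P$ with radius $R>0$ and $B\subset\Omega$,
\begin{equation}\label{main}
\frac1{|B|}\int_B\frac{dx}{\sqrt{d(x)}}\le\frac{C_k}{\sqrt R}\Big(1+\frac{\osc_B\varphi}{\alpha R}\Big)<\infty,
\end{equation}
where $C_k$ depends only on $k$.
\item[{\rm(b)}] The set $\Sigma$ is nowhere dense. On $\Omega\setminus\Sigma$ the mapping $\fs\varphi$ has nonempty values and is locally bounded.
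\end{itemize}
\end{Theorem}
\begin{proof}
By (a), the relatively closed set $\Sigma$ has no interior points. Fr\'echet subgradients are bounded by local Lipschitz constants, so (b) follows from (a) and Lemma~\ref{subgrad}. In the proof of (a), the letter $C$ stands for constants depending only on $k$.

\medskip\noindent
\textbf{Step 1.} \emph{Reduction.} By Lemma~\ref{bounded} and compactness, $\varphi$ is bounded on a neighborhood of $B$. Let $x_0$ be the center of $B$. Replacing $\varphi$ by $z\mapsto2\varphi(x_0+Rz)/(\alpha R)$, we may assume that $\alpha=2$ and that $B$ is the unit ball of a linear subspace $P$. An Auerbach basis identifies $P$ with $\R^k$ in such a way that $|z|_\infty\le\|z\|\le|z|_1$. Then $B\subset[-1,1]^k$ and $|B|\ge2^k/k!$. With $\omega:=1+\osc_B\varphi$, it remains to show that $\int_Bd^{-1/2}\le C\omega$.

Theorem~\ref{crouzeix}, applied to $\min\{\varphi,M\}|_P$ with $M$ large, shows that $\varphi|_P$ is differentiable almost everywhere in $B$. Let $v^*\in X^*$ be a norm-one extension of the first coordinate. At each point of differentiability, one of the functions $\varphi_{\pm v^*}$ has a partial derivative of modulus at least $1$. Both functions are l.s.c.\ and $1$-robustly quasiconvex, have singular set $\Sigma$, and have oscillation at most $2\omega$ on $B$. Let $\psi$ be either of them. After permuting the coordinates and changing their signs, it suffices to prove that $\int_Ad^{-1/2}\le C\omega$. Here $A$ is the measurable set of points $x\in B$ at which $\psi|_P$ is differentiable and
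$$
G(x):=-\partial_k\psi(x)\ge\max\{1,|\partial_1\psi(x)|,\dots,|\partial_{k-1}\psi(x)|\}.
$$

\medskip\noindent
\textbf{Step 2.} \emph{The level surfaces of two perturbations.} Write the points of $P$ as $(y,s)\in\R^{k-1}\times\R$, and define
$$
\psi^\pm(y,s):=\psi(y,s)\mp y_1/8,\qquad\Phi^\pm(y,s):=(y,\psi^\pm(y,s)),
$$
$$
u^\pm(y,t):=\inf\{s\in[-2,2]:\psi^\pm(y,s)\le t\}.
$$
Since $\psi^\pm$ is l.s.c.\ and quasiconvex, $u^\pm$ is l.s.c.\ in $(y,t)$ and convex in $y$, and the infimum is attained when it is finite.

For $x=(y,s)\in A$ put
$$
t^\pm:=\psi^\pm(x),\qquad p:=\frac{\nabla_y\psi(x)}{G(x)},\qquad\theta:=\frac1{8G(x)},\qquad p^\pm:=p\mp\theta e_1.
$$
Thus $|p|_\infty\le1$ and $\theta\le1/8$. We claim that
\begin{equation}\label{implicit}
u^\pm(y,t^\pm)=s,\qquad u^\pm(y+z,t^\pm)=s+p^\pm\cdot z+o(|z|_1).
\end{equation}
Indeed,
$$
\psi^\pm(y+z,s+\sigma)=t^\pm+G(x)(p^\pm\cdot z-\sigma)+o(|z|_1+|\sigma|),
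$$
and the set $\{\sigma:\psi^\pm(y+z,s+\sigma)\le t^\pm\}$ is an interval. For $z=0$ this interval contains $0$ but no small negative number. For fixed $\varepsilon>0$ and small $z\ne0$, it contains $p^\pm\cdot z+\varepsilon|z|_1$ but not $p^\pm\cdot z-\varepsilon|z|_1$. As $|s|\le1$, this proves \eqref{implicit}.

By the first equality in \eqref{implicit}, $\Phi^\pm$ is injective on $A$. Its Jacobian there has modulus $G$. Hence the measure $\mu:=G\,dx$ on $A$ satisfies $\mu(A')=|\Phi^\pm(A')|$ for every measurable $A'\subset A$. Moreover, $\Phi^\pm(A)\subset[-1,1]^{k-1}\times J^\pm$ for some interval $J^\pm$ of length $3\omega$.

For $r\in\,]0,1]$ and $i\le k-1$, let $N^\pm_{i,r}$ be the set of $(y,t)\in[-1,1]^{k-1}\times J^\pm$ such that $0$ is $r$-bad for $\tau\mapsto u^\pm(y+\tau e_i,t)$. This is a Borel set: by convexity and lower semicontinuity, each condition in the definition of a bad point can be tested with rational $\tau$. Lemma~\ref{weak} and Fubini's theorem give $|N^\pm_{i,r}|\le C\omega r$. Let $A_r$ be the set of $x\in A$ such that $\Phi^\pm(x)\in N^\pm_{i,r}$ for some sign and some $i$. We obtain
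\begin{equation}\label{measure}
\mu(A)\le C\omega,\qquad\mu(A_r)\le C\omega r.
\end{equation}

\medskip\noindent
\textbf{Step 3.} \emph{A ball without singular points.} We show that, with $c:=2^{-17}/k$,
\begin{equation}\label{distance}
d(x)\ge\frac{cr}{G(x)^2}\qquad\forall x\in A\setminus A_r.
\end{equation}
Fix such a point $x=(y,s)$, and keep the notation of Step 2. For $|z|_1<r$ we have
\begin{equation}\label{quadratic}
0\le u^\pm(y+z,t^\pm)-s-p\cdot z\pm\theta z_1\le|z|_1^2/r.
\end{equation}
The left inequality follows from \eqref{implicit} and convexity. The right one holds on the coordinate axes because $|p^\pm|_\infty\le2$ and $x\notin A_r$. It extends to every $z$ because $z$ is a convex combination of the points $\pm|z|_1e_i$.

Suppose that
\begin{equation}\label{wedge}
|z|_1<r,\qquad|\sigma-p\cdot z|\le\theta|z_1|-|z|_1^2/r.
\end{equation}
By \eqref{quadratic}, the point $(y+z,s+\sigma)$ lies on the segment joining the two points $(y+z,u^\pm(y+z,t^\pm))$. At these two points $\psi^\pm\le t^\pm$, that is, $\psi\le\psi(x)\pm z_1/8$. By quasiconvexity,
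\begin{equation}\label{low}
\psi(y+z,s+\sigma)\le\psi(x)+|z_1|/8.
\end{equation}
Now set
$$
\eta:=\frac{\theta r}{16},\qquad\rho:=\frac{\theta\eta}{4k},\qquad w:=(\eta e_1,\eta p_1),\qquad h:=\|w\|\ge\eta.
$$
If $(z,\sigma)\in P$ is within distance $\rho$ of $w$ or of $-w$, then
$$
\frac\eta2\le|z_1|\le|z|_1\le2\eta<r,\qquad|\sigma-p\cdot z|\le k\rho=\frac{\theta\eta}2-\frac{4\eta^2}r.
$$
So \eqref{wedge} holds, and \eqref{low} gives $\psi\le\psi(x)+h/4$ on $P\cap\B_\rho(x\pm w)$.

Since $\rho\le h/8$, Lemma~\ref{balls} applies to $\psi|_P$. For each $x'\in P\cap\B_{\rho/32}(x)$ it gives $|\psi(x')-\psi(x)|\le h/16$, and therefore
$$
\psi(x'\pm w)\le\psi(x)+h/4<\psi(x')+h/2.
$$
If $x'\in\Omega$, then Lemma~\ref{points}, applied in the whole space $X$, shows that $x'\notin\Sigma$. If $x'\notin\Omega$, the same holds by definition. Hence $d(x)\ge\rho/32=cr/G(x)^2$, which is \eqref{distance}.

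\medskip\noindent
\textbf{Step 4.} \emph{Integration.} Put $F:=\sqrt c\,G^{-1}d^{-1/2}$ on $A$. If $F(x)>\lambda\ge1$, then $x\in A_{\lambda^{-2}}$ by \eqref{distance}. Using \eqref{measure}, we conclude that
$$
\sqrt c\int_Ad^{-1/2}\,dx=\int_AF\,d\mu\le\mu(A)+\int_1^\infty\mu(\{F>\lambda\})\,d\lambda\le C\omega+C\omega\int_1^\infty\frac{d\lambda}{\lambda^2}.
$$
This proves (a).
\end{proof}

We next turn to the construction. The integral in \eqref{main}, taken in one variable, itself defines a robustly quasiconvex function with prescribed singularities.

\begin{Theorem}\label{example}
Let $H$ be a real Hilbert space with $\dim H\ge2$, let $\alpha>0$, and let $E\subset\,]0,\infty[$ be nonempty and compact. Put $\delta(\sigma):=\dist(\sigma,E)$ and $S_E:=\{x\in H:\|x\|^2\in E\}$. The following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\delta^{-1/2}$ is locally integrable on $\R$;
\item[{\rm(b)}] there is a continuous $\alpha$-robustly quasiconvex $\varphi:H\to\R$ with $\Sigma(\varphi)=\{x:\fs\varphi(x)=\emptyset\}=S_E$;
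\item[{\rm(c)}] there is an l.s.c.\ $\alpha$-robustly quasiconvex $\varphi:H\to\R$ with $S_E\subset\Sigma(\varphi)$.
\end{itemize}
When {\rm(a)} holds, a function as in {\rm(b)} is
\begin{equation}\label{formula}
\varphi^E(x):=\frac\alpha2\int_0^{\|x\|^2}\frac{d\sigma}{\sqrt{\dist(\sigma,E)}}.
\end{equation}
\end{Theorem}
\begin{proof}
(a)$\Rightarrow$(b) The function $\varphi^E$ is continuous. We check robust quasiconvexity on a line $x_0+\R e$, where $\|e\|=1$ and $x_0\perp e$. Put $b:=\|x_0\|^2$ and $f(t):=\varphi^E(x_0+te)$. Then $f$ is even and locally absolutely continuous, and almost everywhere
$$
f'(t)=\kappa(t):=\alpha t\,\delta(b+t^2)^{-1/2}.
$$
By symmetry, it is enough to show that $f(t)-ct$ is quasiconvex for $0\le c\le\alpha$. If $0<t<t'$ and $\kappa(t)\ge c$, then, as $\delta$ is $1$-Lipschitz,
\begin{equation}\label{persist}
c^2\delta(b+t'^2)\le c^2\delta(b+t^2)+c^2(t'^2-t^2)\le\alpha^2t'^2,\quad\text{that is,}\quad\kappa(t')\ge c.
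\end{equation}
Let $t_0:=\inf\{t>0:\kappa(t)\ge c\}\in[0,\infty]$. By \eqref{persist}, $f(t)-ct$ is nonincreasing for $t\le t_0$ and nondecreasing for $t\ge t_0$. It is therefore quasiconvex.

Outside $S_E$ the function $\varphi^E$ is continuously differentiable. If $x\in S_E$, then $\delta(\|x\|^2-\tau)\le\tau$ for $\tau>0$. So for $\varepsilon\in\,]0,1[$,
$$
\varphi^E((1-\varepsilon)x)-\varphi^E(x)\le-\alpha\|x\|\sqrt{2\varepsilon-\varepsilon^2}.
$$
Divided by $\varepsilon$, the right side tends to $-\infty$ as $\varepsilon\downarrow0$. Hence $\fs\varphi^E(x)=\emptyset$ and $x\in\Sigma(\varphi^E)$.

\medskip\noindent
(b)$\Rightarrow$(c) This is immediate.

\medskip\noindent
(c)$\Rightarrow$(a) Let $P$ be a plane through the origin, and let $B$ be its disc of radius $R$ centered at $0$. Moving radially to the nearest circle of $S_E\cap P$, we get $d(x)\le\delta(\|x\|^2)/\sqrt{\min E}$ for $x\in P$. By polar coordinates and Theorem~\ref{upper},
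$$
\pi\int_0^{R^2}\delta(\sigma)^{-1/2}\,d\sigma=\int_B\delta(\|x\|^2)^{-1/2}\,dx\le(\min E)^{-1/4}\int_Bd(x)^{-1/2}\,dx<\infty.
$$
Since $R$ is arbitrary and $\delta\ge\min E$ on $]-\infty,0]$, this gives (a).
\end{proof}

A bounded complementary interval of $E$ of length $\ell$ contributes $2\sqrt{2\ell}$ to $\int\delta^{-1/2}$. Thus (a) says that $|E|=0$ and that the square roots of the lengths of these gaps are summable. Such gap sums go back to Besicovitch and Taylor \cite{BT}, and Bates and Norton \cite{BN} used them to describe sets of critical values.

Together, the two theorems determine the size of singular sets in Euclidean spaces. Let $\mathcal H_\beta$ be the Hausdorff measure on $\R^n$ whose gauge is $\varepsilon^{n-1/2}(\log\frac1\varepsilon)^\beta$ for small $\varepsilon$.

\begin{Theorem}\label{dimension}
Let $n\ge2$ and $\alpha>0$, and give $\R^n$ the Euclidean norm.
\begin{itemize}
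\item[{\rm(a)}] Every proper, l.s.c., $\alpha$-robustly quasiconvex $\varphi:\R^n\to\Rb$ satisfies $\mathcal H_1(\Sigma)=0$. In particular, $\Sigma$ and its subset $\{x\in\Omega:\fs\varphi(x)=\emptyset\}$ have zero $(n-\frac12)$-dimensional Hausdorff measure.
\item[{\rm(b)}] For every $\beta>1$ there is a continuous $\alpha$-robustly quasiconvex $\varphi:\R^n\to\R$ such that $\mathcal H_\beta(\Sigma)>0$ and $\fs\varphi(x)=\emptyset$ for all $x\in\Sigma$. Its singular set has Hausdorff dimension exactly $n-\frac12$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) The set $\Sigma$ is a countable union of compact sets $K$, each lying in the interior of a closed ball $B\subset\Omega$. Fix such a pair, and put $V(\varepsilon):=|\{x\in B:\dist(x,\Sigma)<\varepsilon\}|$. By Fubini's theorem and Theorem~\ref{upper},
$$
\int_0^\infty V(\varepsilon)\,\varepsilon^{-3/2}\,d\varepsilon=2\int_B\dist(x,\Sigma)^{-1/2}\,dx<\infty.
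$$
Since $1/(\varepsilon\log\frac1\varepsilon)$ is not integrable at $0$, it follows that $\liminf_{\varepsilon\downarrow0}V(\varepsilon)\,\varepsilon^{-1/2}\log\frac1\varepsilon=0$. For small $\varepsilon$, a maximal $2\varepsilon$-separated subset of $K$ has at most $CV(\varepsilon)\varepsilon^{-n}$ points, and the balls of radius $2\varepsilon$ around them cover $K$. The gauge sum of this cover is at most $CV(\varepsilon)\,\varepsilon^{-1/2}\log\frac1\varepsilon$. Hence $\mathcal H_1(K)=0$.

\medskip\noindent
(b) Put $a_j:=4^{-j}(j+1)^{-2\beta}$ for $j\ge0$. Start from $[1,2]$, and at each stage replace every interval of length $a_j$ by its two closed end subintervals of length $a_{j+1}$. The resulting Cantor set $E$ has measure zero. The $2^j$ gaps created from the intervals of length $a_j$ are shorter than $a_j$, and
$$
\sum_j2^j\sqrt{a_j}=\sum_j(j+1)^{-\beta}<\infty.
$$
So Theorem~\ref{example} applies to $\varphi:=\varphi^E$.

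Let $m$ be the probability measure on $E$ that gives mass $2^{-j}$ to each interval of the $j$th stage. An interval $I$ of length $\varepsilon\in[a_{j+1},a_j[$, $j\ge1$, meets at most two of these, and $j\le\log\frac1\varepsilon$. Therefore
$$
m(I)\le2^{1-j}=4\sqrt{a_{j+1}}\,(j+2)^\beta\le C\varepsilon^{1/2}\big(\log\tfrac1\varepsilon\big)^\beta.
$$
Take the product of $m$ with the surface measure of the unit sphere, and carry it to $S_E$ by the bi-Lipschitz map $(\sigma,e)\mapsto\sqrt\sigma\,e$. The resulting nonzero measure gives mass at most $C\varepsilon^{n-1/2}(\log\frac1\varepsilon)^\beta$ to each set of small diameter $\varepsilon$. Summing over any fine cover of $S_E$ yields $\mathcal H_\beta(S_E)>0$. The dimension of $S_E$ is thus at least $n-\frac12$, and equality follows from (a).
\end{proof}

\begin{Remark}
The linear dependence on $\osc_B\varphi/\alpha$ in \eqref{main} is optimal. Take $P=H=\R^n$, a set $E\subset[1,2]$ satisfying Theorem~\ref{example}(a), and the ball $B$ of radius $2$ centered at $0$. Put $T:=\int_1^4\delta^{-1/2}\ge1$. For $\varphi^E$ we have $d(x)\le\delta(\|x\|^2)$, so the left side of \eqref{main} is at least $c_nT$, where $c_n>0$ depends only on $n$. On the other hand, $\osc_B\varphi^E/\alpha\le1+T/2$. Both sides of \eqref{main} are therefore comparable to $T$, which is arbitrarily large for fine finite grids $E$.
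\end{Remark}

\begin{Remark}
Discontinuities can be dense in a singular set of the largest dimension. Let $\nu$ be a finite positive measure on $E$ whose atoms are dense in $E$, and add the l.s.c.\ term $\nu([0,\|x\|^2[)$ to \eqref{formula}. On the line considered in the proof of Theorem~\ref{example}, this term is a nondecreasing function of $|t|$. It is constant for $0\le t\le t_0$, because $E$ does not meet $[b,b+t_0^2[$. Indeed, $b+t^2\in E$ with $t>0$ gives $\kappa(t)=\infty$, and $b\in E$ gives $\kappa\ge\alpha$ on $]0,\infty[$. The sum is thus $\alpha$-robustly quasiconvex, has singular set $S_E$, and is discontinuous on a dense subset of $S_E$.
\end{Remark}

\begin{Remark}
Robustness and both restrictions on the dimension are needed in Theorem~\ref{upper}. Let $g:\R\to\R$ be increasing and left continuous, with a jump at every rational number. Then $x\mapsto g(x_1)$ is l.s.c.\ and quasiconvex on $\R^n$, and $t\mapsto\alpha t+g(t)$ is l.s.c.\ and $\alpha$-robustly quasiconvex on $\R$. Both are singular everywhere. Estimate \eqref{main} also fails on lines in $\R^2$. The set $E=\{1\}\cup\{1+j^{-2}:j\ge1\}$ satisfies Theorem~\ref{example}(a), but the singular points of $\varphi^E$ on the line $\{(t,1):t\in\R\}$ are $t=0$ and $t=\pm1/j$. The square roots of their gaps are not summable.
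\end{Remark}

\begin{Remark}
The size bound does not hold for arbitrary densely defined operators satisfying \eqref{mono}. Let $E\subset[1,2]$ be a nowhere dense compact set of positive measure, and consider the operator $x\mapsto\alpha\,\delta(\|x\|^2)^{-1/2}x$ on the dense open set $\R^n\setminus S_E$. Its component along a line is the odd function $\kappa$. By \eqref{persist}, the truncation of $\kappa$ to $[-\alpha,\alpha]$ is nondecreasing, and this gives \eqref{mono}. Yet the operator is unbounded near every point of $S_E$, a set of positive Lebesgue measure.
\end{Remark}

\section{Conclusions}

For l.s.c.\ robustly quasiconvex functions on Banach spaces of dimension at least two, we have shown that subgradients exist and are locally bounded on a dense open subset of the interior of the domain. The criteria of \cite{BKT} can be supplemented by this statement, but not by the corresponding statement at every interior point. In $\R^n$, $n\ge2$, the exceptional set always has zero $(n-\frac12)$-dimensional measure, and the functions \eqref{formula} show that the exponent cannot be lowered. We have characterized the possible singular sets only among the spherically symmetric sets $S_E$ in Hilbert spaces. A characterization without symmetry, and the largest possible size of the trace of a singular set on a line, remain to be found.

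\begin{thebibliography}{99}

\bibitem{PA} Phu, H.X., An, P.T.: Stable generalization of convex functions. Optimization \textbf{38}, 309--318 (1996)

\bibitem{BGJ1} Barron, E.N., Goebel, R., Jensen, R.R.: Functions which are quasiconvex under linear perturbations. SIAM J. Optim. \textbf{22}, 1089--1108 (2012)

\bibitem{BGJ2} Barron, E.N., Goebel, R., Jensen, R.R.: The quasiconvex envelope through first-order partial differential equations which characterize quasiconvexity of nonsmooth functions. Discrete Contin. Dyn. Syst. Ser. B \textbf{17}, 1693--1706 (2012)

\bibitem{BKT} Bui, H.T., Khanh, P.D., Tran, T.T.T.: Characterizations of nonsmooth robustly quasiconvex functions. J. Optim. Theory Appl. \textbf{180}, 775--786 (2019); arXiv:1804.06983

\bibitem{Cr} Crouzeix, J.-P.: A review of continuity and differentiability properties of quasiconvex functions on $\R^n$. In: Aubin, J.-P., Vinter, R. (eds.) Convex Analysis and Optimization, pp. 18--34. Pitman (1982)

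\bibitem{BW} Borwein, J.M., Wang, X.: Cone-monotone functions: differentiability and continuity. Canad. J. Math. \textbf{57}, 961--982 (2005)

\bibitem{Ra} Rabier, P.J.: Differentiability of quasiconvex functions on separable Banach spaces. arXiv:1301.2852 (2013)

\bibitem{Fr} Fremlin, D.H.: Measure Theory, Vol. 2: Broad Foundations. Torres Fremlin, Colchester (2001)

\bibitem{SW} Sch\"utt, C., Werner, E.: The convex floating body. Math. Scand. \textbf{66}, 275--290 (1990)

\bibitem{KK} Kirchheim, B., Kristensen, J.: On rank one convex functions that are homogeneous of degree one. Arch. Ration. Mech. Anal. \textbf{221}, 527--558 (2016)

\bibitem{BT} Besicovitch, A.S., Taylor, S.J.: On the complementary intervals of a linear closed set of zero Lebesgue measure. J. London Math. Soc. \textbf{29}, 449--459 (1954)

\bibitem{BN} Bates, S.M., Norton, A.: On sets of critical values in the real line. Duke Math. J. \textbf{83}, 399--413 (1996)

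\end{thebibliography}

\end{document}
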